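# The Critical Slack of the Performance Test in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance test of Boone and Gaujal ends an episode once the optimistic gain of the current policy falls a *slack* $\varepsilon_t$ below the best one. A smaller slack shortens bad episodes but causes more policy changes. We determine how small it can be in communicating MDPs with a known kernel and $d$ unknown mean rewards. For $\varepsilon_t=t^{-\gamma}$ with $\frac12\le\gamma<\frac32$, the worst-case number of episodes has exponent exactly $\min\{1,\gamma\frac{d+1}{d+2}\}$. The worst-case regret has the same exponent whenever this exceeds $\frac12$. Square-root regret therefore holds if and only if $\gamma\le\frac12+\frac1{2d+2}$, and the original exponent $\frac12$ is the largest one that is safe in every dimension. We also find the exact threshold of the lazy test on deterministic MDPs, and give a new test whose slack can safely decrease to order $1/t$.

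## 1. Introduction and Motivation

Optimistic learners for average-reward Markov decision processes (MDPs) keep each policy for a whole episode, because changing policies has a cost. Ortner (2010) showed that a learner that always follows the most optimistic policy can pay this cost at a linear rate. UCRL2 (Jaksch et al., 2010) avoids the problem with the doubling trick, at the price of long episodes under bad policies.

Boone and Gaujal (2023) proposed an intermediate rule, the *performance test*, which keeps a policy until its optimistic gain is $\varepsilon_t$ below the best one. For $\varepsilon_t=\sqrt{\alpha\log(t)/t}$ they bound the number of episodes by $\tilde O(1/\varepsilon_T)$, which preserves square-root regret. They also prove that a lazy version has logarithmic regret of exploration on non-degenerate deterministic MDPs. Their experiments favor smaller slacks, while their bound deteriorates as the slack shrinks. The following example shows what a small slack buys.

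**Example 1.** A bandit has a known arm paying $\frac12$ and an unknown arm that always pays $\frac12-T^{-x}$, with $x<\frac12$. Take $\varepsilon_t=t^{-\gamma}$ with $\gamma>\frac12$. Between times $T/2$ and $T$, almost every run of consecutive bad pulls costs $\Omega(T^{2x-\gamma})$ (Appendix B.2). For $x$ near $\frac12$, a single bad episode thus costs about $T^{1-\gamma}$. Bringing this cost polynomially below $\sqrt T$ requires $\gamma>\frac12$.

Two questions follow.

1. How small can the slack be before the regret suffers?
2. Can the test be modified so that this limit no longer applies?

Section 3 answers the first. With $d$ unknown rewards, the largest safe exponent is

$$\gamma_d=\frac12+\frac1{2d+2},\qquad\text{that is, }\ \tfrac34,\ \tfrac23,\ \tfrac58,\ \tfrac35,\dots$$

So for known kernels the bound $\tilde O(1/\varepsilon_T)$ can be improved polynomially in each fixed dimension, but not uniformly in the dimension. As $d$ grows, the best cost in Example 1 under a safe slack approaches $\sqrt T$. Section 4 answers the second question.

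**Other works on policy changes.** To our knowledge, no lower bound was known for a positive slack. Boone and Gaujal (2025) replace the test by a rule based on visit counts. The test itself is a form of the hysteresis switching used in adaptive control (Morse et al., 1992). Devroye et al. (2013) count leader changes among random walks that all advance together, whereas here the learner chooses which estimate advances. A controller who selects step sizes can keep a walk unusually close to a target (Alexander, 2013; Gurel-Gurevich et al., 2014), and our lower b/ound makes an optimistic planner act as such a controller. Our upper bounds build on the betting proof of Doob's upcrossing inequality and on a discrete form of Tanaka's formula.

## 2. Optimistic Learning with a Performance Test

### 2.1. Markov Decision Processes

We consider a communicating MDP with $S$ states, at most $A$ actions per state, diameter $D$, kernel $P$, and rewards in $[0,1]$ with means $r(z)$. At time $t$ the learner plays the pair $Z_t=(X_t,A_t)$ and receives $R_t$. With $g^*$ the optimal gain,

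$$\mathrm{Reg}(T)=Tg^*-\sum_{t\le T}r(Z_t).$$

The learner knows $P$, and it knows $r$ outside a set $\mathcal U$ of at most $d\ge1$ pairs. This includes the case where all rewards are unknown.

Let $N_t(z)$ count the plays of $z$ before time $t$, and put $N_t^+=\max\{1,N_t\}$. Let $\hat r_t(z)$ be the empirical mean, equal to $0$ before the first play. As in Boone and Gaujal (2023), the optimistic rewards are

$$\tilde r_t(z)=\hat r_t(z)+\sqrt{\ell_t/N_t^+(z)}\quad(z\in\mathcal U),\qquad \ell_t=\kappa_1\log(\kappa_2t).$$

We fix $\kappa_1,\kappa_2\ge2$ and set $\tilde r_t=r$ outside $\mathcal U$. Write $g(\pi;r')$ for the largest gain of a recurrent class of $\pi$ under rewards $r'$. Put $\tilde g_t(\pi)=g(\pi;\tilde r_t)$ and $\tilde g_t^*=\max_\pi\tilde g_t(\pi)$.

### 2.2. The Algorithm

At the start $t_k$ of episode $k$, UCRL-PT solves the Bellman equation of $(P,\tilde r_{t_k})$ exactly and picks a greedy policy $\pi^k$. Ties are broken arbitrarily. Every recurrent class of $\pi^k$ has gain $\tilde g^*_{t_k}$. Since $0\le\tilde r_t\le1+\sqrt{\ell_T}$ up to time $T$, the bias $h$ satisfies the usual diameter bound (Bartlett and Tewari, 2009):

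$$\mathrm{sp}(h)\le D(1+\sqrt{\ell_T}).\tag{1}$$

The episode ends as soon as

$$\tilde g_t(\pi^k)+\varepsilon_t\le\tilde g_t^*,\tag{PT}$$

or as soon as some pair $z$ has been played $N^+_{t_k}(z)$ times in it. The latter rule is the doubling trick (DT), and it ends at most $SA(1+\log_2T)$ episodes. Let $K(T)$ be the number of episodes started by time $T$.

## 3. The Critical Slack

### 3.1. Number of Episodes

**Theorem 1.** *Let $T\ge2$ and $\varepsilon\in(0,1]$, and suppose that $\varepsilon_t\ge\varepsilon$ for $2\le t\le T$. Then*

$$\mathbb E[K(T)]\le C(\log T)^{3/2}\,\varepsilon^{-\frac{d+1}{d+2}},\tag{2}$$

$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{T\log T}+D(1+\sqrt{\ell_T})\,\mathbb E[K(T)],\tag{3}$$

*where $C$ depends only on $S,A,\kappa_1,\kappa_2$. In (2), $d$ may be replaced by $\min\{d,2S\}$.*

*Sketch of the proof.* Each episode ended by (PT) is an upcrossing of $[0,\varepsilon]$ by a difference of two optimistic gains. Put $\lambda=\varepsilon^{1/(d+2)}$. Pairs with more than $\lambda^{-2}$ visits drift by about $\lambda$ in total, which pays for $\lambda/\varepsilon$ crossings. More crossings require a less visited pair, and that pair can be played in only about $\lambda^{-2}$ of them. We then add the other $d-1$ pairs one at a time. Each multiplies by $O(1/\lambda)$ the number of crossings in which the pairs added so far are played. The total is $\lambda^{-(d+1)}=\lambda/\varepsilon$. The full proof is in Appendix A. □

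### 3.2. A Matching Lower Bound

**Theorem 2.** *Let $d\ge1$, let $\varepsilon_t=t^{-\gamma}$ with $\frac12\le\gamma<\frac32$, and let $e<\min\{1,\gamma\frac{d+1}{d+2}\}$. For every large $T$ there is an MDP with $3d+1$ states, at most two actions per state, diameter $O(\log T)$, a unique optimal policy and $d$ unknown Bernoulli rewards, on which*

$$K(T)\ge T^e\qquad\text{and}\qquad\mathrm{Reg}(T)\ge T^e,$$

*both in expectation and with probability $1-o(1)$.*

*Sketch of the proof.* The unknown pairs lie in sequence on a slightly suboptimal ring. The growth of $\ell_t$ repeatedly makes the ring look optimal, and each time the learner pays to enter it. The first pair usually yields $0$, which suffices to trigger (PT), so the learner leaves. After a rare reward $1$ it reaches the second pair. That pair has far fewer visits, so a single $0$ there cancels the good news. The same happens at each later pair. The last pair must be sampled to offset the growth of $\ell_t$, and it is reached only after $d-1$ consecutive rare rewards. The full proof is in Appendix B. □

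### 3.3. The Worst-Case Regret

Fix $S\ge3d+1$ and $A\ge2$. Let $\mathfrak R(T)$ be the supremum of $\mathbb E[\mathrm{Reg}(T)]$ over models with at most $S$ states, $A$ actions per state and $d$ unknown rewards, and with diameter at most $\log^2T$.

**Corollary 1.** *For $\varepsilon_t=t^{-\gamma}$ with $0<\gamma<\frac32$,*

$$\lim_{T\to\infty}\frac{\log\mathfrak R(T)}{\log T}=\max\left\{\frac12,\ \min\left\{1,\ \gamma\,\frac{d+1}{d+2}\right\}\right\}.$$

*Moreover, $\mathfrak R(T)=\tilde O(\sqrt T)$ if and only if $\gamma\le\gamma_d$.*

*Proof.* Combine Theorems 1 and 2 with $\mathrm{Reg}(T)\le T$ and the usual two-point lower bound $\Omega(\sqrt T)$. The latter uses a known arm of mean $\frac12$ and an unknown arm of mean $\frac12\pm\frac1{4\sqrt T}$. □

**Consequences for tuning.** With the original slack, Theorem 1 gives $\tilde O(T^{1/2-1/(2d+4)})$ episodes. For known kernels, policy changes are therefore a lower-order cost for every fixed $\alpha>0$. On the other hand, every $\gamma>\frac12$ loses the square-root rate once $d$ is large enough.

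## 4. Two Ways Below the Threshold

### 4.1. The Lazy Test on Deterministic MDPs

The lazy version of UCRL-PT (Boone and Gaujal, 2023, Algorithm 3) may end an episode only when the current pair has already been played twice in it. On a deterministic MDP this forces every episode to complete its cycle, and the exponent no longer depends on $d$.

**Theorem 3.** *On deterministic MDPs, with $\varepsilon$ as in Theorem 1, the lazy version satisfies (3) and*

$$\mathbb E[K(T)]=\tilde O(S^2A^2\varepsilon^{-2/3}).$$

*Conversely, let $\varepsilon_t=t^{-\gamma}$ with $\frac12\le\gamma<\frac32$, and let $e<2\gamma/3$. For large $T$ there is a two-state deterministic MDP, with all rewards unknown, on which $K(T)\ge T^e$ and $\mathrm{Reg}(T)\ge T^e$.*

The critical exponent of the lazy version on deterministic MDPs is thus $\frac34$.

### 4.2. A Slack Measured in Visits

In Theorem 2, the learner reacts to changes far smaller than the effect of one sample of its least visited pair. This suggests replacing (PT) by

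$$g\big(\pi^k;\ \tilde r_t+\alpha/N_t^+\big)\le\max_\pi g\big(\pi;\ \tilde r_t-\alpha/N_t^+\big),\tag{PT$'$}$$

where the shifts are applied coordinatewise. Like (PT), this test needs two gain computations. Its slack is of order $1/t$ when the pairs involved have been played linearly often.

**Theorem 4.** *In the setting of Section 2, the algorithm using* (PT′) *and* (DT) *satisfies (3) and*

$$\mathbb E[K(T)]=\tilde O\big(SA(1+d\sqrt T/\alpha)\big).$$

*In Example 1, every run of bad pulls between times $T/2$ and $T$ costs $O(1+\alpha)$.*

## 5. Limits of the Results

All results assume a known kernel and exact planning. The constant in (2) is exponential in $S$. The models of Theorem 2 depend on $T$ and have known rewards outside $\mathcal U$. We do not determine the exact exponent of the non-lazy test when every reward is unknown, or when the kernel is unknown. We also prove no general bound on the regret of exploration under (PT′).

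## A. Upper Bounds

### A.1. General Concepts

Let $\mathcal F_t$ be the history up to and including $Z_t$. Draw the rewards of each pair in advance, and let $\hat r_{z,k}$ be the mean of the first $k$ of them. Put

$$H=\sqrt{\ell_T}+\max_{z\in\mathcal U,\ k\le T}\sqrt k\,|\hat r_{z,k}-r(z)|.$$

Hoeffding's inequality and a union bound give $\mathbb E H=O(\sqrt{\log(dT)})$.

**Epochs.** An epoch starting at time $\sigma$ has reference counts $n_z=N_\sigma^+(z)$. It ends when some pair $z$ has been played $n_z$ more times, or at time $T$. There are at most $J=1+SA(1+\log_2T)$ epochs. Within an epoch, $n_z\le N_t^+(z)\le2n_z$.

**Noise and drift.** For $z\in\mathcal U$, write

$$\tilde r_{t+1}(z)-\tilde r_t(z)=\xi_t(z)+\delta_t(z),\qquad \xi_t(z)=\mathbf 1\{Z_t=z\}\frac{R_t-r(z)}{N_t(z)+1}.$$

The $\xi_t(z)$ are martingale differences. The drift $\delta_t(z)$ has three parts: the term $-(\hat r_t(z)-r(z))/(N_t(z)+1)$ at plays of $z$, the decrease of the bonus with the count, and its increase with time. Each part totals at most $H/\sqrt{n_z}$ in absolute value over an epoch. Hence, within an epoch,

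$$|\tilde r_t(z)-r(z)|\le\frac H{\sqrt{n_z}},\qquad\sum_t|\delta_t(z)|\le\frac{3H}{\sqrt{n_z}}.\tag{A.1}$$

**Invariant measures.** Let $\mathcal V$ be the set of stationary state-action distributions of recurrent classes of deterministic policies. Then $|\mathcal V|\le(A+1)^S$ and $\tilde g_t^*=\max_{\mu\in\mathcal V}\langle\mu,\tilde r_t\rangle$. Let $\mu_k\in\mathcal V$ come from a recurrent class of $\pi^k$. If (PT) ends episode $k$, then

$$\langle\mu_{k+1}-\mu_k,\tilde r_{t_k}\rangle\le0,\qquad\langle\mu_{k+1}-\mu_k,\tilde r_{t_{k+1}}\rangle\ge\varepsilon.\tag{A.2}$$

### A.2. An Upcrossing Inequality for Adaptively Sampled Means

**Proposition 1.** *Let $\|w\|_\infty\le1$, and suppose that $w$ has at most $d$ nonzero coordinates in $\mathcal U$. Under any sampling rule, the expected number of upcrossings of $[0,\varepsilon]$ by $Y_t=\langle w,\tilde r_t\rangle$ up to time $T$ is at most*

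$$J\big((17d)^d+6d\,\mathbb EH+6d\big)\,\varepsilon^{-\frac{d+1}{d+2}}.$$

*Proof.* At most $J$ upcrossings straddle two epochs. Fix an epoch starting at $\sigma$. Until the last line, expectations are conditional on $\mathcal F_\sigma$. Put $\lambda=\varepsilon^{1/(d+2)}$.

▸ **STEP 1: Rare and frequent pairs.** Call a pair of $\mathcal U\cap\mathrm{supp}(w)$ *rare* if $n_z\le\lambda^{-2}$, and *frequent* otherwise. Number the frequent pairs $1,\dots,f$ so that

$$a_j=\frac{|w_j|\ \mathbb E|R^{(j)}-r(j)|}{n_j}$$

is nonincreasing, where $R^{(j)}$ is a fresh reward of pair $j$. Set $a_{f+1}=0$.

Let $\xi_t=\sum_{j\le f}w_j\xi_t(j)$ and $\delta_t=\sum_{j\le f}w_j\delta_t(j)$. At a play of $j$ we have $|\xi_t|\le1/n_j$ and

$$a_j/2\le\mathbb E[|\xi_t|\mid\mathcal F_t]\le a_j.\tag{A.3}$$

The plays of $j$ number at most $n_j$, so their total conditional variance is at most $a_j$. By (A.1),

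$$v:=\mathbb E\sum_t|\delta_t|\le3d\lambda\,\mathbb EH.$$

▸ **STEP 2: Blocks and bets.** Deleting the steps that play a rare pair cuts the epoch into at most $2d\lambda^{-2}$ blocks. There is a single block if no pair is rare.

Inside a block, the rare pairs contribute to $Y_t$ an affine function of $\sqrt{\ell_t}$. It is monotone, in a direction known at the start of the block. Put $Y'=Y$ if it is nonincreasing, and $Y'=\varepsilon-Y$ otherwise. In both cases

$$Y'_{t+1}-Y'_t\le\pm\xi_t+|\delta_t|,$$

with a sign that is fixed on the block.

Open a *bet* when $Y'\le0$, complete it when next $Y'\ge\varepsilon$, and repeat. A bet still open at the end of a block stops there and is *incomplete*. The number of upcrossings in the epoch is at most the number of bets plus twice the number of blocks.

Let $B$ be the expected number of bets. For $0\le i\le f$, call a bet *$i$-marked* if it is incomplete or plays one of the pairs $1,\dots,i$. Let $B_i$ be the expected number of $i$-marked bets.

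▸ **STEP 3: Two inequalities.** Fix $i$. For each bet, let $W$ be the sum of the $\pm\xi_t$ over its steps, stopped just before its first play of a pair among $1,\dots,i$. These steps are selected predictably, so

$$\mathbb E\sum W=0,\qquad\mathbb E\sum W^2\le d\,a_{i+1},$$

where the sums run over bets. By Cauchy–Schwarz, the $i$-marked bets contribute at most

$$\Lambda_i:=\sqrt{d\,a_{i+1}B_i}$$

to $\mathbb E\sum|W|$. Every other bet has $W\ge\varepsilon-\sum|\delta_t|$, with the sum taken over its steps. Therefore

$$\varepsilon(B-B_i)\le v+\Lambda_i,\tag{A.4}$$

and also $\mathbb E\sum|W|=2\,\mathbb E\sum W^-\le2(v+\Lambda_i)$.

Let $i<f$. A bet that is $(i+1)$-marked but not $i$-marked plays $i+1$ before any of $1,\dots,i$. Consider any bet with the latter property. Let $t$ be its first play of $i+1$, and let $y$ be its partial sum at that time. Since $W$ is the terminal value of a martingale,

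$$\mathbb E[|W|\mid\mathcal F_t]\ge\mathbb E[|y\pm\xi_t|\mid\mathcal F_t]\ge\max\big\{|y|,\ \mathbb E[|\xi_t|\mid\mathcal F_t]-|y|\big\}\ge a_{i+1}/4,$$

by (A.3). Summing over bets gives

$$a_{i+1}(B_{i+1}-B_i)\le8(v+\Lambda_i).\tag{A.5}$$

▸ **STEP 4: Adding the pairs one at a time.** Let $i^*$ be the first index with $\Lambda_{i^*}\le v+\lambda$. It exists because $\Lambda_f=0$. For $i<i^*$, (A.5) gives

$$B_{i+1}\le B_i+\frac{16\Lambda_i}{a_{i+1}}=B_i+\frac{16dB_i}{\Lambda_i}\le\frac{17d}\lambda B_i.$$

If some pair is rare, then $f\le d-1$ and $B_0\le2d\lambda^{-2}$. Otherwise $f\le d$ and $B_0\le1$. In both cases $B_{i^*}\le(17d)^d\lambda^{-(d+1)}$.

By (A.4), $B\le B_{i^*}+(2v+\lambda)/\varepsilon$. Since $\lambda/\varepsilon=\lambda^{-(d+1)}\ge\lambda^{-2}$, taking expectations and summing over epochs proves the claim. □

### A.3. Proof of Theorem 1

By (A.2), each episode ended by (PT) is an upcrossing for some $w=\mu'-\mu$ with $\mu,\mu'\in\mathcal V$. Each such $w$ has at most $2S$ nonzero coordinates. Summing Proposition 1 over these vectors and adding the episodes ended by (DT) proves (2).

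Call an episode *valid* if $|\hat r_{t_k}-r|\le\sqrt{\ell_{t_k}/N^+_{t_k}}$ on $\mathcal U$. This condition fails at time $t$ with probability at most $2dt^{-3}$. An episode starting at $t$ lasts at most $t+SA$ steps. Invalid episodes therefore contribute $O(dSA)$ to the expected regret.

In a valid episode, $\tilde g^*_{t_k}\ge g^*$, and the Bellman equation gives

$$g^*-r(Z_t)\le2\cdot\mathbf 1\{Z_t\in\mathcal U\}\sqrt{\ell_T/N^+_{t_k}(Z_t)}+P(Z_t)h-h(X_t).$$

By (DT), the first terms sum to $O(\sqrt{dT\ell_T})$. The others sum to a martingale plus at most $\mathrm{sp}(h)$ per episode. With (1), this proves (3). □

The proof of (3) uses only (DT), so it also applies to (PT′). It applies to the lazy version on deterministic MDPs as well, since there each pair is played at most $\max\{2,N^+_{t_k}(z)\}$ times per episode.

### A.4. Upper Bounds of Theorems 3 and 4

Fix an epoch, and let $s_0<\dots<s_q$ list its endpoints and the episode starts inside it.

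**Lemma 1.** *Let $\mathcal C\subseteq\mathcal V$ be nonempty and determined at time $s_0$, and put $\Phi(r')=\max_{\mu\in\mathcal C}\langle\mu,r'\rangle$. Let $\nu_i\in\mathcal C$ be a maximizer for $\tilde r_{s_i}$, chosen at time $s_i$. Conditionally on $\mathcal F_{s_0}$,*

$$\mathbb E\sum_{i<q}\big[\Phi(\tilde r_{s_{i+1}})-\langle\nu_i,\tilde r_{s_{i+1}}\rangle\big]\le5\,\mathbb EH\sum_{z\in\mathcal U}\max_{\mu\in\mathcal C}\frac{\mu(z)}{\sqrt{n_z}}.$$

*Proof.* The sum equals

$$\Phi(\tilde r_{s_q})-\Phi(\tilde r_{s_0})-\sum_{i<q}\langle\nu_i,\tilde r_{s_{i+1}}-\tilde r_{s_i}\rangle.$$

The noise terms in the last sum have mean zero, and (A.1) bounds the rest. □

The summands are nonnegative. When $s_i=t_k$ and $\mu_k\in\mathcal C$, we take $\nu_i=\mu_k$. Below we ignore the $O(J)$ episodes that reach the end of an epoch or are ended by (DT).

**The lazy test.** Let $\mu_k$ be the cycle followed in episode $k$. Let $\mathcal C$ consist of the cycles whose pairs all have $n_z\ge n:=\varepsilon^{-2/3}$. An episode with $\mu_k\notin\mathcal C$ completes its cycle, so it plays a pair with count below $2n$. This happens $O(SAn)$ times in total.

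If $\mu_k,\mu_{k+1}\in\mathcal C$, then episode $k$ contributes at least $\varepsilon$ in Lemma 1, by (A.2). The expected number of such episodes is $\tilde O(Jd/(\varepsilon\sqrt n))$. This proves the upper bound of Theorem 3. □

**The test (PT′).** If it ends episode $k$, then some $\mu'\in\mathcal V$ satisfies

$$\langle\mu'-\mu_k,\tilde r_{t_{k+1}}\rangle\ge\frac\alpha2\big(\omega(\mu')+\omega(\mu_k)\big),\qquad\omega(\mu):=\sum_z\frac{\mu(z)}{n_z}\in\Big[\frac1T,1\Big].$$

Let $m\le T$ be the power of two with $\frac1{2m}<\max\{\omega(\mu'),\omega(\mu_k)\}\le\frac1m$. The episode contributes at least $\alpha/(4m)$ in Lemma 1 for $\mathcal C=\{\omega\le1/m\}$.

On this set $\mu(z)\le\min\{1,n_z/m\}$, so $\mu(z)/\sqrt{n_z}\le m^{-1/2}$. Each epoch therefore has $\tilde O(d\sqrt m/\alpha)$ such episodes in expectation. Summing over $m$ and over epochs proves the bound of Theorem 4. □

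## B. Lower Bounds

### B.1. Proof of Theorem 2

Fix $0<x<\min\{\frac\gamma{d+2},\frac1{d+1}\}$ with $(d+1)x>e$, and put $a=3x/\gamma$. Then $2x<a<1$. Choose $\beta>0$, and then $\zeta>0$, so small that

$$(d+2)x<\gamma(1-\beta),\qquad(d+1)x<1-\beta,\tag{B.1}$$

$$\sqrt a+d\zeta<1,\qquad\sqrt{(1-\beta)/a}\,(\sqrt a+2d\zeta)<1.\tag{B.2}$$

Finally, let $\eta>0$ be small compared with all these quantities.

The letter $c$ denotes positive constants independent of $T$. The symbols $\lesssim$ and $\gtrsim$ hide such constants and powers of $\log T$.

▸ **STEP 1: The model.** For $d\ge2$, define the shares

$$s_d=\sqrt a+\zeta,\qquad s_j=\zeta\ \ (1<j<d),\qquad s_1=1-\sum_{j\ge2}s_j.$$

For $d=1$, let $s_1=1$. Put $m_j=(s_j/\zeta)^2\ge1$ and $w_j=m_j/\sum_im_i$. Note that $m_j=1$ for $1<j<d$.

For a number $\Delta\in[T^{-x},2T^{-x}]$, let

$$n=\ell_T/\Delta^2,\qquad p_j=\Delta T^{-(d-j)\eta}\ \ (j<d),\qquad p_d=0.$$

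The model has a pit $\mathsf o$ and $d$ levels, indexed cyclically. Level $j$ has a trial state $\mathsf t_j$, a crossroads $\mathsf c_j$ and a room $\mathsf r_j$. The initial state is $\mathsf t_1$.

| State | Action | Mean reward | Next state |
|---|---|---|---|
| $\mathsf t_j$ | trial | $p_j$ (unknown) | $\mathsf c_{j+1}$ with probability $1/m_j$, otherwise $\mathsf c_j$ |
| $\mathsf c_j$ | go | $1-\Delta$ | $\mathsf t_j$ |
| $\mathsf c_j$ | rest | $1-\Delta$ | $\mathsf r_j$ |
| $\mathsf r_j$ | wait | $1/2$ | $\mathsf t_j$ with probability $\rho$, otherwise $\mathsf r_j$ |
| $\mathsf r_j$ | reset | $0$ | $\mathsf o$ |
| $\mathsf o$ | climb | $0$ | $\mathsf t_1$ with probability $1/\log T$, otherwise $\mathsf o$ |

The diameter is $O(\log T)$, uniformly in $\rho$. A trial *succeeds* if its reward is $1$, and *moves* if it leads to the next level. Let $N_j$ count the trials at level $j$, and define

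$$Y_t=\sum_jw_j\tilde r_t(\mathsf t_j)-\Delta,\qquad b_j(t)=w_j\sqrt{\ell_t/N_j^+(t)}.$$

Up to time $T$, the sum defining $Y_t$ takes values in a finite set that does not depend on $\Delta$ or $\rho$. Choose $\Delta$ outside this set. Then choose $\rho\le T^{-2}$ so small that $\rho D(1+\sqrt{\ell_T})<|Y_t|/2$ on every history.

▸ **STEP 2: Only two policies are used.** A recurrent class avoiding the pit runs through all levels. If it uses the rooms in a set $I$, its optimistic gain is

$$\frac12+\frac{Y_t}{2+\sum_{j\in I}w_j/\rho}.\tag{B.3}$$

Now consider a class containing the pit. Between two stays in the pit it makes $O(1)$ trials and spends time $O(1/\rho)$, in expectation. Its optimistic reward in excess of $\frac12$ per step is at most $O(\sqrt{\log T})-\frac12\log T$ per cycle. Its gain is therefore at most $\frac12-c\rho\log T$. This is less than (B.3) with all rooms used, since $Y_t\ge-\Delta$.

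If $Y_t<0$, the planner thus selects the **slow** policy, which always rests and waits. The same computation with the true rewards shows that this is the unique optimal policy.

If $Y_t>0$, the planner plays go at every crossroads. Waiting cannot be greedy, because this would give $\rho(h(\mathsf t_j)-h(\mathsf r_j))=Y_t/2$, contrary to (1). It therefore selects the **fast** policy, which always goes and resets.

The gain of fast minus that of slow is $\chi Y_t$, for a constant $\chi\in[\frac13,\frac12]$. By (PT),

$$\text{fast at time }t\ \Rightarrow\ Y_t>-3\varepsilon_t,\qquad\text{slow at time }t\ \Rightarrow\ Y_t<3\varepsilon_t.\tag{B.4}$$

▸ **STEP 3: The good event and first estimates.** By Chernoff and union bounds, the following hold up to time $T$ with probability $1-o(1)$.

- No wait leaves its room.
- Each stay in the pit lasts at most $\log^3T$ steps, and any $\log^2T$ consecutive trials of a level include a move.
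- For every $j$ and every $k\in[\Delta^{-3/2},T]$, the first $k$ trials of level $j$ include between $p_jk/2$ and $2p_jk$ successes, and $(1+o(1))k/m_j$ moves.

We work on this event from now on.

Call a time *idle* if the learner rests or waits. Every interval $[t,2t]\subseteq[T^{2x+\eta},T]$ contains an idle time. Otherwise the learner keeps circling and all counts become $\gtrsim t$. Then $Y\le-\Delta/2$ at a time when it plays go, contrary to (B.4).

Let $t_0$ be the first slow time. Since $Y_{t_0}<0$, all counts are at least $c\ell_{t_0}/\Delta^2$. Hence $\ell_{t_0}\ge c\log T$ and $N_j(t_0)\ge cn$. For $t\ge t_0$ it follows that

$$Y_t=\sum_jb_j(t)-\Delta+o(\Delta),\qquad\sum_jb_j(t)=O(\Delta).$$

From $t_0$ on, $Y$ changes in three ways.

- The growth of $\ell_t$ raises it by $O(\Delta/(t\log T))$ per step, hence by $O(\Delta)$ in total.
- A success at level $j$ raises it by at most $1/N_j$. Summing over dyadic ranges of counts, all successes together contribute $O(\Delta T^{-\eta}\log T)$.
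- A failure at level $j$ lowers it by at most $1/N_j$ and by at least

$$F_j:=c\,\big(p_j+\sqrt{\ell_T/N_j}\big)/N_j.$$

Each trial follows either a go or a stay in the pit. In the latter case $Y>0$, because the policy became fast after the previous trial. So $Y_t\ge-3\varepsilon_{t-1}$ just before every trial. Since $\gamma\ge\frac12$, we have $\varepsilon_t=o(\Delta)$ for $t\ge cn$. Consequently, for $t\ge t_0$,

$$\sum_jb_j(t)\ge(1-o(1))\Delta,\quad\text{and}\quad\sum_jb_j(t)=(1+o(1))\Delta\ \text{ at idle times}.\tag{B.5}$$

▸ **STEP 4: The counts when the slack becomes small.** Pick idle times $\sigma\in[T^{a-\eta},2T^{a-\eta}]$ and $\tau\in[T^{a+\eta},2T^{a+\eta}]$.

Before $\sigma$, each change from slow to fast caused by (PT) requires $Y$ to have risen by $\varepsilon_\sigma$ during the slow period. The total rise after $t_0$ is $O(\Delta)$. So the number of resets before $\sigma$ is

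$$O(\Delta/\varepsilon_\sigma+\log T)=o(n).$$

By conservation of flow, the numbers of moves out of the different levels agree up to $o(n)$. Thus $N_j(\sigma)$ is asymptotically proportional to $m_j$, and $b_j(\sigma)$ to $\sqrt{m_j}$. By (B.5), $b_j(\sigma)=(s_j+o(1))\Delta$.

From $\sigma$ to $\tau$, each $b_j$ is multiplied by at most $\sqrt{(a+\eta)/(a-\eta)}+o(1)$, while their sum is asymptotically unchanged. For small $\eta$ this gives

$$|b_j(\tau)/\Delta-s_j|\le\zeta/2,\qquad N_j(\tau)=\Theta(n).\tag{B.6}$$

With $N_d$ frozen at $N_d(\tau)$, the value of $b_d/\Delta$ on $[T/2,T]$ would be at least

$$\frac{\sqrt a+\zeta/2}{\sqrt{a+\eta}}-o(1)>1+c.$$

That interval contains an idle time. By (B.5), there is a constant $c_0>0$ such that $N_d$ reaches $(1+c_0)N_d(\tau)$ by time $T$. Let $\tau'$ be the first time it does so.

▸ **STEP 5: One failure at the first level ends a trip.** When $d\ge2$, assume for contradiction that

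$$N_1(T)\le\Delta^{-(d+1)}.\tag{B.7}$$

Put $\theta_t=\varepsilon_t+\Delta/t$. Our choice of $a$ gives $\theta_\tau\le T^{-c}\Delta/n$. We claim that

$$F_1\ge T^c\,\theta_t\qquad\text{for all }t\in[\tau,\tau'].\tag{B.8}$$

This holds whenever $N_1=O(n)$, since then $F_1\ge c\Delta/n$. In particular it holds for $d=1$.

Let $d\ge2$. For $t\le T^{1-\beta}$, (B.2) and (B.6) give $\sum_{j\ge2}b_j(t)\le(1-c)\Delta$. Then (B.5) gives $b_1\ge c\Delta$, so $N_1=O(n)$. For $t>T^{1-\beta}$, (B.7) gives

$$F_1\ge cp_1/N_1\ge cT^{-(d+2)x-(d-1)\eta},$$

and (B.8) follows from (B.1).

A *trip* runs from a reset to the next rest. Every trial after $\tau$ belongs to a trip that starts after $\tau$. The first trial of a trip occurs $\lesssim1$ steps after an idle time, so $Y_t\lesssim\theta_t$ at that moment. By (B.4) and (B.8), if this trial fails, the trip ends immediately.

For $d=1$ every trial fails. There are then at least $c_0N_1(\tau)\gtrsim T^{2x}$ resets, and we pass to Step 8. In Steps 6 and 7, $d\ge2$.

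▸ **STEP 6: Almost every trip ends at its first deeper failure.** Call a trip in $[\tau,\tau']$ *irregular* if it continues after its first failure at a level $j\ge2$. Its later trials are *extra*. Let $E(t)$ count the extra trials before time $t$.

A trip has at most one non-extra trial at each level $j\ge2$, and that trial is preceded in the same trip by a success at level $j-1$. Hence

$$N_j(t)\le N_j(\tau)+E(t)+2p_{j-1}N_{j-1}(t)\qquad(2\le j\le d).\tag{B.9}$$

We show that $E(t)=o(n)$ at every $t\le\tau'$ for which $E(t)\le n$. Since $E$ grows by unit steps, this proves $E(\tau')=o(n)$.

Consider an irregular trip, and let $j\ge2$ be the level of the failure in question. Before that failure the trip has made $\lesssim1$ steps, with trials only at levels below $j$. We have $N_1\ge\dots\ge N_{d-1}$, and $\theta_t\le1/N_1$ by (B.8). So $Y\lesssim1/N_{j-1}$ just before the failure. Since the trip continues, (B.4) implies

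$$\big(p_j+\sqrt{\ell_T/N_j}\big)/N_j\lesssim1/N_{j-1}.\tag{B.10}$$

If $j<d$, this gives $N_j\gtrsim T^\eta p_{j-1}N_{j-1}$, and (B.9) then forces $N_j=O(n)$. If $j=d$, then $N_j=O(n)$ by the definition of $\tau'$. In both cases (B.10) yields $N_{j-1}\lesssim n/\Delta$.

Each irregular trip therefore contains a success among the first $\tilde O(n/\Delta)$ trials of some level. All $p_i$ are at most $\Delta T^{-\eta}$, so there are $\lesssim nT^{-\eta}$ irregular trips.

Suppose an irregular trip has so far made $q$ trials at level $d$. It has then lasted $\lesssim q+1$ steps, and each of these trials has lowered $Y$ by at least $c\Delta/n$. Let $M$ be the rise of $Y$ due to its successes. Comparing $Y$ at the start of the trip with $Y$ just before the last of these trials gives

$$(q-1)\,c\Delta/n\le M+\tilde O\big((q+1)\theta_\tau\big).$$

Since $\theta_\tau\le T^{-c}\Delta/n$, we obtain $q=O(1+Mn/\Delta)$. The values of $M$ sum to $O(\Delta T^{-\eta}\log T)$ over all trips. Summing the lengths of the irregular trips gives $E(t)\lesssim nT^{-\eta}=o(n)$.

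▸ **STEP 7: Counting the resets.** At time $\tau'$, (B.9) with $j=d$ gives $N_{d-1}\ge cn/p_{d-1}$. This is much larger than $n$, so (B.9) successively gives $N_{j-1}\ge N_j/(4p_{j-1})$ for $j=d-1,\dots,2$. Thus

$$N_1(\tau')\ge\frac{cn}{p_1\cdots p_{d-1}}\ge cT^\eta\Delta^{-(d+1)},$$

which contradicts (B.7). Therefore $N_1(T)>\Delta^{-(d+1)}$.

Each stay at level $1$ contains $\lesssim1$ trials. Apart from the first, each such stay follows a reset or a complete turn of the ring. By (B.5) there are at most $\min_jN_j=O(n)$ complete turns. Since $d\ge2$, the number of resets is $\gtrsim T^{(d+1)x}$.

▸ **STEP 8: Episodes and regret.** Every reset requires a new change from slow to fast, so $K(T)$ is at least the number of resets.

The slow policy shows that $g^*\ge\frac12-\frac1T$. A trial and the action after it have total mean reward $p_j+1-\Delta\le1$. Waiting earns $\frac12$, while resetting and climbing earn $0$. On every history, the regret is therefore at least half the number of resets, minus one. Since $(d+1)x>e$, both bounds follow, with probability $1-o(1)$ and in expectation. □

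### B.2. The Two Small Examples

**Lower bound of Theorem 3.** Take two states whose self-loops pay $\frac12$ and $\frac12-\Delta$, joined by moves that pay $0$. All rewards are deterministic and are treated as unknown.

Choose $x>0$ with $e/2<x<\gamma/3$. Choose $\Delta\in[T^{-x},2T^{-x}]$ so that the two loops are never tied. Put $n=\ell_T/\Delta^2$. With $N_0,N_1$ the counts of the good and bad loops, let

$$Y_t=\sqrt{\ell_t/N_1^+}-\sqrt{\ell_t/N_0^+}-\Delta.$$

The bad loop is selected only when $Y>0$, and it is kept beyond two plays only while $Y>-\varepsilon_t$. Since $\varepsilon_t\le\sqrt{\ell_t/N_0^+}$, we always have $N_1(t)\le\ell_t/\Delta^2+2$. The cycle formed by the two moves is selected only while their counts are $O(\log T)$, so it is followed for $O(\log T)$ steps in total. Thus all but $O(n)$ steps play the good loop with the test active.

Choose $\beta>0$ with $3x<\gamma(1-\beta)$, which also gives $2x<1-\beta$. The steps just described have $Y<\varepsilon_t$. Hence $N_1(t)=(1+o(1))\ell_t/\Delta^2$ for $t\ge T^{1-\beta}/2$, and the bad loop is played $\Omega(n)$ times after $T^{1-\beta}$.

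In this range, each such play lowers $Y$ by $\Theta(\Delta/n)$. The slack, and the rise of $Y$ in any other step, are at most $T^{-c}\Delta/n$. Whenever $Y\ge\varepsilon_t$, the bad loop is played within $O(\log T)$ steps, so $Y\le o(\Delta/n)$ after time $T^{1-\beta}$. Every later episode on the bad loop therefore ends after two plays and is followed by a move. This gives $\Omega(n)$ episodes and regret $\Omega(n)$. □

**Example 1.** Put $\Delta=T^{-x}$, $n=\ell_T/\Delta^2$ and $Y_t=\sqrt{\ell_t/N^+}-\Delta$, where $N$ counts bad pulls. Under either test, (DT) gives $N=O(n)=o(T)$. The good arm is thus played at almost all times, which forces $N=\Theta(n)$ after time $T/3$. From then on, a bad pull lowers $Y$ by $\Theta(\Delta/n)$ and a good pull raises it by $o(\Delta/n)$.

Under (PT), a bad pull requires $Y>-\varepsilon_t$ and a good pull requires $Y<\varepsilon_t$. Since $\gamma>\frac12$, this gives $N=(1+O(T^{-c}))\ell_t/\Delta^2$ on $[T/2,T]$. That interval therefore contains $\Theta(\Delta^{-2})$ bad pulls. Each run has length $O(1+\varepsilon_Tn/\Delta)$, so there are polynomially many runs. All but $O(\log T)$ of them are ended by (PT). Each of those lowers $Y$ by at least $\varepsilon_T$, and so costs $\Omega(\varepsilon_Tn)=\Omega(T^{2x-\gamma})$.

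Under (PT′), the slack after time $T/3$ is $O(\alpha/n)$. Every run then has length $O(1+\alpha/\Delta)$ and costs $O(1+\alpha)$. □
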